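# A Universal Margin for Policy Iteration with Systematic Errors in Continuous-time Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether Kleinman's policy iteration for the continuous-time linear quadratic regulation (LQR) problem converges when its evaluation error settles at a nonzero value. The plant is assumed controllable and the weights positive definite, and errors are measured relative to the weights. It is shown that a convergent error of size at most $1/8$ leads to convergence, for every plant of every dimension and from every stabilizing gain. The limit is given by a modified Riccati equation, and its cost is at most $49/48$ times the optimum. The margin $1/8$ cannot be raised to $1/2$, which is the exact threshold for local convergence on all plants. By contrast, on a suitably chosen single-input plant, an arbitrarily small error acting only at every second step sustains a cycle whose cost is an arbitrarily large multiple of the optimum.

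## I. INTRODUCTION

Many methods of reinforcement learning and adaptive dynamic programming are implementations of policy iteration, which alternately computes the cost of a policy and replaces the policy by a greedy one. For the continuous-time LQR problem, Kleinman [1] proved that the exact iteration converges from any stabilizing gain. His proof rests on the decrease of the cost at each step, a property that evaluation errors destroy.

Pang, Bian and Jiang [2] treated these errors as the input of a discrete-time system and established local input-to-state stability (ISS). They also proved convergence to the optimum when the error tends to zero and stays below a tolerance depending on the plant and the initial gain. However, the error caused by a regularizer or a miscalibrated actuator does not tend to zero. Does the iteration still converge under such a systematic error, and can one tolerance serve for all plants? Most of the literature bounds the distance to the optimum and leaves this question aside. The discrete-time problem is analyzed in [3], [4], and matching orders for the local error floor are obtained in [5], all with plant-dependent tolerances. Small-disturbance ISS is proved in [6] for gradient and Gauss–Newton updates with suitable step sizes. The closest convergence result is [7], which treats a discounted problem with one fixed empirical evaluation operator, under thresholds depending on the plant and the initial gain. There the perturbed scheme is again an exact policy iteration, which is not so for the error model of [2]. For finite Markov decision processes, it is known that the error bound improves if the policies happen to converge [8].

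In this paper, we first identify the equilibrium created by a constant error of relative size below $1/2$, and give sharp bounds on its cost and its local convergence rate. Second, for errors of relative size at most $1/8$ that vary slowly, we prove a global ISS estimate whose input is the *increment* of the error. Global convergence under convergent errors of that size follows. Third, we show that without a restriction on the increments, no positive error level gives a bound on the asymptotic suboptimality that is valid for all plants.

Section II formulates the problem. Sections III and IV treat systematic and intermittent errors, respectively. Section V contains examples, and Section VI concludes. Proofs are collected in the Appendix.

**Notations.** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ is the induced norm, and $j=\sqrt{-1}$. The conjugate transpose of $F$ is $F^H$, and $\operatorname{He}F=F+F^H$. For matrix functions of $\omega\in\mathbb R$,
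$$\langle F_1,F_2\rangle=\frac1{2\pi}\operatorname{Re}\int_{\mathbb R}\operatorname{tr}(F_1^HF_2)\,d\omega,\quad \|F\|^2=\langle F,F\rangle,\quad \|F\|_\infty=\sup_\omega\|F(\omega)\|_2 .$$
$\mathcal{RH}_2$ is the set of stable, strictly proper, real rational matrices, evaluated at $s=j\omega$ in these formulas. A constant is *absolute* if it depends on no problem data, not even the dimensions.

## II. Problem Formulation and Preliminaries

Consider
$$\dot x=Ax+Bu,\qquad \text{with cost}\quad\int_0^\infty (x^\top Qx+u^\top Ru)\,dt, \tag{1}$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Throughout, $(A,B)$ is controllable, $Q>0$ and $R>0$. Following [2], put
$$G(P)=\begin{bmatrix}Q+A^\top P+PA&PB\\B^\top P&R\end{bmatrix},\qquad \mathcal H(G,K)=\begin{bmatrix}I\\-K\end{bmatrix}^\top G\begin{bmatrix}I\\-K\end{bmatrix}.$$
A gain $K$ is stabilizing if $A-BK$ is Hurwitz. Its cost matrix $P_K$ is then the solution of $\mathcal H(G(P_K),K)=0$. Let $P^*$ be the optimal cost matrix, and define
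$$\varrho(K)=\max_{x\ne0}\frac{x^\top P_Kx}{x^\top P^*x},\qquad \Phi_K(s)=(sI-A+BK)^{-1}B .$$

**Procedure 1 (Inexact Policy Iteration [2, Procedure 2]).** Starting from a stabilizing $\hat K_1$, repeat for $i=1,2,\dots$:

1. (Evaluation) Form $\hat G_i=G(\tilde P_i)+\Delta G_i$, where $\tilde P_i=P_{\hat K_i}$ and $\Delta G_i\in\mathbb S^{n+m}$ is the error.
2. (Update) Set $\hat K_{i+1}=\hat G_{i,22}^{-1}\hat G_{i,21}$.

Only the lower blocks of an error $\Delta$ affect the update. We measure them by the *relative size*
$$\|\Delta\|_r=\left\|R^{-1/2}\begin{bmatrix}\Delta_{21}Q^{-1/2}&\Delta_{22}R^{-1/2}\end{bmatrix}\right\|_2 .$$
It does not involve $A$ or $B$, and it is at most $\|\Delta\|_2/\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}$. The following variant of [2, Lemmas 6 and 7] shows that the procedure is well defined.

**Lemma 1.** If $\hat K_i$ is stabilizing and $\|\Delta G_i\|_r\le\delta<1$, then $\hat G_{i,22}>0$, $\hat K_{i+1}$ is stabilizing, and $\tilde P_{i+1}\le\tilde P_i/(1-\delta^2)$.

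**Problem 1.** Is there an absolute $\delta>0$ such that Procedure 1 converges whenever the errors converge and have relative size at most $\delta$? If so, what is the limit, and does its performance guarantee extend to errors that do not settle?

**Remark 1.** Constant errors arise in simple ways. Adding a ridge $\lambda I$ before the inversion gives $\Delta_{22}=\lambda I$. Adding a penalty $\lambda|u+K_0x|^2$ in the update alone, to stay near a prior gain $K_0$, gives also $\Delta_{21}=\lambda K_0$. The method of [9] measures $\tilde P_i$ on the true plant but needs $B$ for the update. If it is given $B/(1+\sigma)$, the result is Procedure 1 with $\Delta_{21}=0$ and $\Delta_{22}=\sigma R$.

## III. Robustness Analysis under Systematic Errors

We begin with the candidate for the limit.

**Theorem 1.** Let $\Delta G_i\equiv\Delta$ and $\delta=\|\Delta\|_r<1/2$. Let $P_\Delta$ be the optimal cost matrix of the plant in (1) for the running cost
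$$x^\top Qx+u^\top Ru+(\Delta_{21}x+\Delta_{22}u)^\top(R+2\Delta_{22})^{-1}(\Delta_{21}x+\Delta_{22}u). \tag{2}$$

(i) Procedure 1 has exactly one stabilizing equilibrium,
$$K_\Delta=(R+\Delta_{22})^{-1}(B^\top P_\Delta+\Delta_{21}),$$
and its cost matrix for the original problem (1) is $P_\Delta$.

(ii) $\varrho(K_\Delta)\le1+\delta^2/(1-2\delta)$.

(iii) The linearization of the procedure at $K_\Delta$ has spectral radius at most $2\delta$.

Section V shows that neither bound can be improved. The main result makes the convergence global and allows the error to drift. Define the tracking error and its natural scale by
$$e_i=\left\|R^{1/2}(\hat K_i-K_{\Delta G_i})\Phi_{\hat K_i}R^{-1/2}\right\|,\qquad \nu^2=\operatorname{tr}(R^{-1}B^\top P^*B).$$
In the absence of errors, $e_i^2=\operatorname{tr}(R^{-1}B^\top(\tilde P_i-P^*)B)$.

**Theorem 2.** There are absolute constants $c\in(0,1)$ and $C$ with the following property. Suppose that
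$$\sup_i\|\Delta G_i\|_r\le\frac18,\qquad \tau:=\sup_i\|\Delta G_{i+1}-\Delta G_i\|_r\le\frac cn .$$
Then, for every stabilizing $\hat K_1$ and all $i\ge2$,
$$e_i\le C\left(1-\frac cn\right)^{i-2}e_2+Cn\nu\tau. \tag{3}$$

**Remark 2.** Estimate (3) is in the spirit of ISS with respect to derivatives of the input [10]. The magnitude of the error determines the equilibrium, and only its variation enters the asymptotic tracking bound. For a constant error, the convergence is geometric with a ratio that depends on $n$ alone.

**Corollary 1.** Suppose that $\sup_i\|\Delta G_i\|_r\le\delta\le1/8$ and $\Delta G_{i+1}-\Delta G_i\to0$. Then, for every stabilizing $\hat K_1$, we have $\hat K_i-K_{\Delta G_i}\to0$, $\tilde P_i-P_{\Delta G_i}\to0$, and
$$\limsup_{i\to\infty}\varrho(\hat K_i)\le1+\frac{\delta^2}{1-2\delta}\le\frac{49}{48}. \tag{4}$$
In particular, if $\Delta G_i\to\Delta$, then $\hat K_i\to K_\Delta$ and $\tilde P_i\to P_\Delta$.

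**Remark 3.** The case $\Delta=0$ is the convergence statement of [2, Corollary 1], now with a universal tolerance. For $\Delta\ne0$, the result does not reduce to [1]. Procedure 1 is not Kleinman's iteration for (2), and its convergence is in general only linear.

## IV. Policy Iteration with Intermittent Errors

One might expect that removing the error from some of the steps could only help. The next theorem shows that doing so can destroy (4).

**Theorem 3.** For every $\delta\in(0,1/2]$ and every $\bar\varrho>1$, there exist a controllable single-input plant, weights $Q>0$ and $R=1$, an error $\Delta$ with $\Delta_{22}=0$ and $\|\Delta\|_r\le\delta$, and a stabilizing $\hat K_1$, such that under the errors
$$0,\ \Delta,\ 0,\ \Delta,\ \dots$$
the gains of Procedure 1 have period two and $\varrho(\hat K_i)>\bar\varrho$ for all $i$.

**Remark 4.** Let $\delta\le1/8$. On the same plant and from the same initial gain, either of the errors $0$ and $\Delta$, held constant, gives convergence and the bound (4). Hence (4) cannot be obtained from any estimate that uses only the magnitude of the errors. There is no conflict with [2], since the plant depends on $\delta$ and $\bar\varrho$.

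## V. Examples

Take $\dot x=ax+u$ and $Q=R=1$.

First let $\Delta_{21}=0$ and $\Delta_{22}=\sigma$. The update is
$$K\mapsto\frac{1+K^2}{2(1+\sigma)(K-a)}.$$
For $\sigma>-1/2$, its stabilizing equilibrium is the positive root of $(1+2\sigma)K^2-2(1+\sigma)aK=1$. The cost there is $(1+\sigma)K$ and the derivative is $-\sigma K/[(1+\sigma)(K-a)]$. As $a\to\infty$, the ratio $\varrho(K)$ tends to $1+\sigma^2/(1+2\sigma)$ and the derivative tends to $-2\sigma$. The choice $\sigma=-\delta$ shows that (ii) and (iii) of Theorem 1 are sharp.

For $\sigma>1/2$ and large $a$, the equilibrium is repelling. For $\sigma=-1/2$ and $a=0$, the update is $K\mapsto K+1/K$, and every stabilizing gain is driven to infinity. So $1/8$ cannot be replaced by $1/2$.

Next let $a=0$, $\Delta_{21}=-0.9$ and $\Delta_{22}=0$. The update $K\mapsto(K+1/K)/2-0.9$ maps $[0.1,4.15]$ into itself, and
$$1.9+\sqrt{2.61}\approx3.52\ \mapsto\ 1\ \mapsto\ 0.1\ \mapsto\ 4.15 .$$
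A continuous interval map $F$ with $F^3(K)\ge K>F(K)>F^2(K)$ for some $K$ has cycles of all periods and is chaotic in the sense of [11]. Thus a constant error can produce chaos while every gain remains stabilizing.

## VI. Conclusion

For controllable plants with positive definite weights, policy iteration converges globally under convergent errors of relative size at most $1/8$, and its limit is nearly optimal. No plant-independent bound on the suboptimality holds for intermittent errors, however small. The best universal margin for global convergence lies between $1/8$ and $1/2$. Its exact value is not determined here.

## Appendix

The coordinates $Q^{1/2}x$ and $R^{1/2}u$ preserve the procedure and the quantities $\|\cdot\|_r$, $\varrho$, $e_i$ and $\nu$. We therefore take $R=I$ and, except in Appendix D, $Q=I$. Write
$$N=\Delta_{21},\quad S=\Delta_{22},\quad T=I+S,\quad J=I+2S.$$
One step maps $K$ to $K_+=T^{-1}(B^\top P_K+N)$. For any $P\in\mathbb S^n$, any real $K$, $L=B^\top P$ and complex $z=(x,u)$, completing the square gives
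$$z^HG(P)z=x^H\mathcal H(G(P),K)x+|u+Lx|^2-|(K-L)x|^2. \tag{5}$$

*Proof of Lemma 1.* Clearly $T>0$. Let $P=P_K$ and $W=I+K_+^\top K_+$. Since $K_+-L=N-SK_+$, equation (5) with $u=-K_+x$ gives $\mathcal H(G(P),K_+)\le\delta^2W$. That is,
$$(A-BK_+)^\top P+P(A-BK_+)\le-(1-\delta^2)W.$$
So $K_+$ is stabilizing, and integration along its trajectories gives the cost bound. ∎

By controllability, the solutions $(x,u)$ of $j\omega x=Ax+Bu$ form a space of dimension $m$. Let the columns of $\begin{bmatrix}X(\omega)\\U(\omega)\end{bmatrix}$ be an orthonormal basis of it, continuous in $\omega$, and put $f_K=U+KX$.

**Lemma 2.**

(i) If $F_1,F_2\in\mathcal{RH}_2$ are $m\times m$, then $\int F_1F_2\,d\omega=0$. Hence $\langle F_1,F_2^H\rangle=0$ and $\|F_1+F_2^H\|^2=\|F_1\|^2+\|F_2\|^2$.

(ii) For real or complex $K$, the matrix $f_K(\omega)$ is singular if and only if $j\omega$ is an eigenvalue of $A-BK$. Otherwise $Xf_K^{-1}=\Phi_K$.

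(iii) Let $Q\ge0$ be arbitrary, let $K$ be stabilizing, and put $L=B^\top P_K$. If $j\omega x=Ax+Bu$, then
$$2\operatorname{Re}\left[(u+Kx)^H(u+Lx)\right]=x^HQx+|u|^2+|u+Kx|^2 .$$

*Proof.* For (i), close the contour in the right half-plane. Item (ii) follows from $(j\omega I-A+BK)X=Bf_K$ and the fact that $(x,-Kx)$ lies in the above space exactly when $(A-BK)x=j\omega x$. For (iii), use (5), whose left side equals $x^HQx+|u|^2$. ∎

Item (iii) is the Newton equation of Wilson's spectral factorization method [12]. Write $f=f_K$, $\ell=f_L$ and $f_+=f_{K_+}$. For $Q=I$, it reads $\operatorname{He}(f^H\ell)=I+f^Hf$, which implies
$$\ell^H\ell=I+(\ell-f)^H(\ell-f)\ge I. \tag{6}$$
Define
$$b=NX+SU,\quad g=f-J^{-1}b,\quad \Omega=I+b^HJ^{-1}b,\quad d=f_+-f .$$
Then $\|b\|_\infty\le\|\Delta\|_r$ and $Tf_+=\ell+b$. Eliminating $\ell$ yields
$$\operatorname{He}(f^HTd)=I+\operatorname{He}(f^Hb)-f^HJf=\Omega-g^HJg. \tag{7}$$

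### A. Proof of Theorem 1

(i) Given $P\in\mathbb S^n$, put $K=T^{-1}(B^\top P+N)$ and $y=u+Kx-J^{-1}(Nx+Su)$. We have $u+Lx=T(u+Kx)-(Nx+Su)$. By (5), the sum of $2x^\top P(Ax+Bu)$ and (2) therefore equals
$$x^\top\mathcal H(G(P),K)x+y^\top Jy .$$
Here $J>0$, and some $u$ makes $y=0$, because $I-J^{-1}S=J^{-1}T$ is invertible. Thus $\mathcal H(G(P),K)=0$ is the algebraic Riccati equation for the positive definite running cost (2). By standard LQR theory [13], its only positive definite solution is $P_\Delta$.

The cost matrix of a stabilizing equilibrium is such a solution. Conversely, $\mathcal H(G(P_\Delta),K_\Delta)=0$ and $P_\Delta>0$ show that $K_\Delta$ is stabilizing with cost matrix $P_\Delta$. So it is an equilibrium.

(ii) The last term of (2) is at most $\delta^2(|x|^2+|u|^2)/(1-2\delta)$.

(iii) Let $K=K_\Delta$ and $E=K-L=N-SK$. The linearization is $\dot K\mapsto T^{-1}B^\top\dot P$, where
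$$(A-BK)^\top\dot P+\dot P(A-BK)+\dot K^\top E+E^\top\dot K=0 .$$
An eigenvalue $\lambda\neq0$ thus gives a complex symmetric $\dot P\ne0$ with
$$A_\lambda^\top\dot P+\dot PA_\lambda=0,\qquad A_\lambda=A-B(K-\lambda^{-1}T^{-1}E).$$
So $A_\lambda$ is not Hurwitz, whereas $A_{t\lambda}$ is Hurwitz for large $t$. After multiplying $\lambda$ by some $t\ge1$, we may assume that $A_\lambda$ has an eigenvalue $j\omega$.

Since $EX=b-Sf$, Lemma 2(ii) provides $v\ne0$ such that $y=fv\neq0$ satisfies $(\lambda T+S)y=bv$. Equation (7) with $d=0$ gives $|v|^2=y^H(I-2\operatorname{Re}\lambda\,T)y$. Hence
$$|(\lambda T+S)y|^2\le\delta^2y^H(I-2\operatorname{Re}\lambda\,T)y.$$
Diagonalize $S$. For some eigenvalue $\sigma\in[-\delta,\delta]$, the number $\zeta=\lambda(1+\sigma)$ satisfies $|\zeta+\sigma|^2\le\delta^2(1-2\operatorname{Re}\zeta)$, or equivalently
$$|\zeta+\sigma+\delta^2|\le\delta\sqrt{1+2\sigma+\delta^2}.$$
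Consider the two functions
$$\pm(\sigma+\delta^2)+\delta\sqrt{1+2\sigma+\delta^2}-2\delta(1+\sigma),\qquad \sigma\in[-\delta,\delta].$$
The first increases and vanishes at $\delta$. The second decreases and vanishes at $-\delta$. Both are nonpositive, so $|\zeta|\le2\delta(1+\sigma)$ and $|\lambda|\le2\delta$. ∎

By (i), (iii) and the implicit function theorem, $K_\Delta$ is a smooth function of $(N,S)$ on $\|\Delta\|_r<1/2$.

### B. Proof of Theorem 2

In this subsection $\|\Delta\|_r\le1/8$, and $c_1,C_1,C_2,\dots$ are positive absolute constants. We have
$$\tfrac34I\le J\le\tfrac54I,\quad \|J^{-1}b\|_\infty\le\tfrac16,\quad\|TJ^{-1}\|_2\le\tfrac76,\quad\Omega\le\tfrac{49}{48}I. \tag{8}$$
Call a stabilizing $K$ *admissible* for $\Delta$ if $g$ is invertible at every frequency and $\|g^{-1}\|_\infty\le6/5$. Subscripts $+$ and $\Delta$ indicate that a quantity is formed with $K_+$ or $K_\Delta$ in place of $K$.

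**Lemma 3.** For every stabilizing $K$, all singular values of $g_+$ are at least $47/54$. In particular, $K_+$ and $K_\Delta$ are admissible. If $K$ is admissible, then $\Psi:=Xg^{-1}\in\mathcal{RH}_2$, and $\Psi=\Phi_KM$, where $M=fg^{-1}$ satisfies $\|M-I\|_\infty\le1/5$.

*Proof.* We have $Tg_+=\ell+SJ^{-1}b$. By (6) and (8), the singular values of $g_+$ are at least $\frac89(1-\frac1{48})=\frac{47}{54}$.

Let $K$ be admissible. For $t\in[0,1]$,
$$f-tJ^{-1}b=\Theta_tf_{Z_t},\qquad \Theta_t=I-tJ^{-1}S,\quad Z_t=\Theta_t^{-1}(K-tJ^{-1}N).$$
The left side is within $1/6$ of $g$, so it is invertible. By Lemma 2(ii), $A-BZ_t$ never has an imaginary eigenvalue. As $Z_0=K$, the gain $Z:=Z_1$ is stabilizing, and $\Psi=\Phi_Z\Theta_1^{-1}\in\mathcal{RH}_2$. Finally, $M-I=J^{-1}bg^{-1}$. ∎

For admissible $K$, define a Lyapunov function and a residual by
$$V_\Delta(K)=\|J^{1/2}p\|^2,\qquad r=J-\Gamma,$$
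where
$$p=(K-K_\Delta)\Psi=I-g_\Delta g^{-1},\qquad \Gamma=g^{-H}\Omega g^{-1}.$$
By (8), $0<\Gamma\le\frac32I$. By (7), $g_\Delta^HJg_\Delta=\Omega$, and consequently
$$p^HJp=\operatorname{He}(Jp)-r. \tag{9}$$
The next lemma replaces the monotonicity of the exact iteration.

**Lemma 4.** If $K$ is admissible, then $V_\Delta(K_+)\le V_\Delta(K)-\|r\|^2/500$.

*Proof.* Normalize the step $d=g_+-g$ in two ways:
$$k=dg^{-1}=(K_+-K)\Psi,\qquad w=dg_+^{-1}=(K_+-K)\Psi_+ .$$
Both belong to $\mathcal{RH}_2$. Since $I+k=g_+g^{-1}$ and $I-w=gg_+^{-1}$, we have $k-w=wk$. Put $\xi=TJ^{-1}bg^{-1}$ and $\beta=S+\xi$. Then
$$Tfg^{-1}=T+\xi=I+\beta,\qquad \|\xi\|_\infty\le\tfrac7{40},\qquad\|\beta\|_\infty\le\tfrac3{10}.$$

*Step 1: an exact formula for the decrement.* From (7),
$$r=-\operatorname{He}((I+\beta)^Hk)=\operatorname{He}((S-\xi)^Hk)-\operatorname{He}(Jk). \tag{10}$$
Using (7) again, together with $Jg-Tf=(S-\xi)g$, we get
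$$g_+^HJg_+-\Omega=\operatorname{He}(g^H(S-\xi)^Hd)+d^HJd.$$
Multiply by $g_+^{-H}$ on the left and $g_+^{-1}$ on the right. As $J-2S=I$,
$$r_+=\operatorname{He}((S-\xi)^Hw)+w^Hw+\operatorname{He}(w^H\xi^Hw). \tag{11}$$
Also $p_+-p=(I-p)w$. Combining this with (9)–(11) gives
$$p_+^HJp_+-p^HJp=-w^Hw-\operatorname{He}(\xi^Hwk+w^H\xi^Hw)-\operatorname{He}(Twk+Jpw).$$
The last term has integral zero by Lemma 2(i). Therefore
$$\begin{aligned}V_\Delta(K_+)-V_\Delta(K)&=-\|w\|^2-2\langle\xi,w(k+w^H)\rangle\\&\le-\|w\|^2+\tfrac7{20}\|w\|\sqrt{\|k\|^2+\|w\|^2}.\end{aligned} \tag{12}$$

*Step 2: comparison of $k$ with $w$.* Let $q=k-w=wk$. By Lemma 2(i) and (10),
$$\langle q,k\rangle=\langle q,\operatorname{He}k\rangle=-\langle q,r\rangle-\langle\operatorname{He}q,\beta^Hk\rangle .$$
Since $\int q\,d\omega=0$, a constant matrix may be added to $r$. Thus
$$|\langle q,r\rangle|=|\langle wk,\Gamma-\tfrac34I\rangle|\le\tfrac34\|w\|\|k\|.$$
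Moreover $\|\operatorname{He}q\|=\sqrt2\|q\|$. It follows that
$$\begin{aligned}\|k\|^2+\|q\|^2-\|w\|^2=2\langle q,k\rangle&\le1.5\|w\|\|k\|+0.6\sqrt2\,\|q\|\|k\|\\&\le1.5\|w\|\|k\|+\|q\|^2+0.18\|k\|^2 .\end{aligned}$$
Hence $0.82\|k\|^2\le\|w\|^2+1.5\|w\|\|k\|$, which forces $\|k\|\le2.4\|w\|$.

The square root in (12) is now at most $2.6\|w\|$, so $V_\Delta$ decreases by at least $0.09\|w\|^2$. By (10), $\|r\|\le2.6\|k\|\le6.24\|w\|$. As $0.09/6.24^2>1/500$, the lemma follows. ∎

The residual is bounded at each frequency, however far $K$ is from $K_\Delta$. It still controls $V_\Delta$, because the rational functions involved have degree at most $n$.

**Lemma 5.** If $K$ is admissible, then $V_\Delta(K)\le C_1n\|r\|^2$.

*Proof.* Let $F=J^{1/2}(I-p)J^{-1/2}$. Then $F^HF=J^{-1/2}\Gamma J^{-1/2}$ has eigenvalues $t_1,\dots,t_m\in(0,2]$, and
$$V_\Delta(K)\le\tfrac54\|I-F\|^2,\qquad\|I-F^HF\|\le\tfrac43\|r\|. \tag{13}$$
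With $Z$ as in the proof of Lemma 3,
$$\det F=\frac{\det(sI-A+BZ_\Delta)}{\det(sI-A+BZ)},$$
a ratio of monic Hurwitz polynomials of degree $n$. Choose the branch of $\log\det F$ that vanishes at infinity. Then $\log\det F+\operatorname{tr}(I-F)$ is analytic in the closed right half-plane and is $O(s^{-2})$, so its integral over the axis is zero. Consequently
$$2\pi\|I-F\|^2=\int\varphi\,d\omega,\qquad\varphi=\operatorname{tr}(F^HF-I)-\log|\det F|^2=\sum_l(t_l-1-\log t_l). \tag{14}$$

Consider the seminorm
$$\operatorname{osc}\varphi=\sup_{\mathcal I}\frac1{|\mathcal I|^2}\int_{\mathcal I}\int_{\mathcal I}|\varphi(\omega)-\varphi(\omega')|\,d\omega\,d\omega',$$
where $\mathcal I$ ranges over bounded intervals and $|\cdot|$ denotes Lebesgue measure. It is translation invariant, and it is finite for $\log|\omega|$ [14]. For any $z\in\mathbb C$, the function $\log|j\omega-z|$ is a $1$-Lipschitz function of $\log|\omega-\operatorname{Im}z|$, so it obeys the same bound. Next, $I-F$ has rank at most $n$, so $F^HF-I$ has rank at most $2n$ and $|\operatorname{tr}(F^HF-I)|\le2n$. Together these facts give $\operatorname{osc}\varphi\le C_2n$.

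We now use a Calderón–Zygmund covering of the bounded open set $\mathcal E=\{\varphi>1\}$. Take the maximal dyadic intervals $\mathcal I$ with $|\mathcal I\cap\mathcal E|>|\mathcal I|/4$. They are disjoint, cover $\mathcal E$, and have total length at most $4|\mathcal E|$. By maximality, at least half of each lies outside $\mathcal E$. Restricting $\omega'$ to that half gives $\int_{\mathcal I}\max(\varphi-1,0)\le2|\mathcal I|\operatorname{osc}\varphi$. Summing over the intervals,
$$\int\varphi\le\int\min(\varphi,1)+8C_2n|\mathcal E|\le(1+8C_2n)\int\min(\varphi,1).$$

Finally, $\min(t-1-\log t,1)\le2(1-t)^2$ for $t>0$, as one sees by treating $t\le1/4$ and $t\ge1/4$ separately. So $\min(\varphi,1)\le2\sum_l(1-t_l)^2$, and (13), (14) complete the proof. ∎

**Lemma 6.** If $\|\Delta\|_r,\|\Delta'\|_r\le1/8$, then $\|(K_\Delta-K_{\Delta'})X\|\le C_3\nu\|\Delta-\Delta'\|_r$.

*Proof.* Differentiate the equilibrium relation $f^HJf-\operatorname{He}(f^Hb)=I$ along the segment from $\Delta$ to $\Delta'$, writing $K$ for the moving equilibrium. This gives $\operatorname{He}(g^HJ\dot KX)=\operatorname{He}(f^H(\dot N-\dot SK)X)$, that is,
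$$\operatorname{He}(J\dot K\Psi)=\operatorname{He}\left(M^H(\dot N-\dot SK)\Phi_KM\right).$$
The left side has norm $\sqrt2\|J\dot K\Psi\|$. By Parseval's identity and Theorem 1(ii),
$$\|\Phi_K\|^2+\|K\Phi_K\|^2=\operatorname{tr}(B^\top P_KB)\le\tfrac{49}{48}\nu^2 .$$
So the norm of the right side is at most $3\nu\|\Delta-\Delta'\|_r$. Also $\dot KX=\dot K\Psi g$, and $g^HJg=\Omega$ gives $\|g\|_\infty\le7/6$. Integration along the segment proves the claim. ∎

*Proof of Theorem 2.* By Lemmas 4 and 5, every admissible $K$ satisfies
$$V_\Delta(K_+)^{1/2}\le(1-c_1/n)V_\Delta(K)^{1/2}.$$
Let $\Delta=\Delta G_i$ and $\Delta'=\Delta G_{i+1}$, and let primes refer to $\Delta'$. By (8), $\|J'^{-1}b'-J^{-1}b\|_\infty\le2\tau$. If $\tau\le1/54$, Lemma 3 therefore shows that $\hat K_{i+1}$ is admissible for both errors. At this gain,
$$\Psi'=\Psi gg'^{-1},\qquad\|gg'^{-1}\|_\infty\le1+\tfrac{12}5\tau,\qquad J'\le(1+\tfrac83\tau)J.$$
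Put $v_i=V_{\Delta G_i}(\hat K_i)^{1/2}$ for $i\ge2$. Split $\hat K_{i+1}-K_{\Delta'}$ as $(\hat K_{i+1}-K_\Delta)+(K_\Delta-K_{\Delta'})$ and apply Lemma 6 to the second part. This gives
$$v_{i+1}\le(1+C_4\tau)(1-c_1/n)v_i+C_4\nu\tau .$$
Take $c=\min\{1/54,\ c_1/(1+C_4)\}$. Then the coefficient of $v_i$ is at most $1-c/n$, so
$$v_i\le(1-c/n)^{i-2}v_2+C_4n\nu\tau/c.$$
By (8) and the bound on $M$ in Lemma 3, $v_i$ and $e_i$ agree up to absolute factors. This proves (3). ∎

### C. Proof of Corollary 1

Applying Theorem 2 from later and later starting indices gives $e_i\to0$. Put $D_i=\hat K_i-K_{\Delta G_i}$. Convergence in $\mathcal{RH}_2$ implies $D_i\Phi_{\hat K_i}(s)\to0$ for $\operatorname{Re}s>0$. Hence
$$D_i\Phi_{K_{\Delta G_i}}(s)=(I-D_i\Phi_{\hat K_i}(s))^{-1}-I\to0 .$$
For stabilizing $K$, the matrix $[\Phi_K(1),\dots,\Phi_K(n)]$ has full row rank. Indeed, the numerators of $\Phi_K$ have degree below $n$, so a left null vector would annihilate $\Phi_K$ identically, contrary to controllability.

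The equilibria $K_\Delta$ with $\|\Delta\|_r\le1/8$ form a compact set of stabilizing gains. On this set the above matrix has a uniformly bounded right inverse, so $D_i\to0$. The remaining statements follow from the continuity of $K\mapsto P_K$ and $\Delta\mapsto K_\Delta$, and from Theorem 1(ii). ∎

### D. Proof of Theorem 3

We first build a two-cycle in which a small error produces a phase swing close to $\pi/3$ at one frequency. We then attach a lightly damped mode at that frequency, on which the errors accumulate. Choose $\theta\in(0,\pi/3)$ such that $\kappa=2\cos\theta-1$ satisfies $\delta^2/(72\kappa)>2\bar\varrho$.

*Step 1: a large phase with an almost constant modulus.* We claim that for every $\epsilon>0$ there are a stable, proper, real rational $y$ with $y(\infty)=1$ and a frequency $\omega_0$ such that, on the imaginary axis,
$$1\le|y|\le1+\epsilon,\qquad\operatorname{Re}y\ge\cos\theta-\epsilon,\qquad|y(j\omega_0)-e^{j\theta}|\le\epsilon. \tag{15}$$
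We use the classical fact that the Fourier partial sums of a square wave are uniformly bounded while their conjugates are not [15]. Precisely, let
$$\psi_l(z)=\sum_{a=0}^l\frac{(-1)^az^{2a+1}}{2a+1}.$$
Then $|\operatorname{Re}\psi_l|\le C_0$ on $|z|=1$ for an absolute $C_0$, whereas $\psi_l(j)=j\sum_{a=0}^l(2a+1)^{-1}$. The real polynomial
$$\phi_l(z)=C_0(1-z)-\frac{(1-z)^2}{2z}\psi_l(z)$$
vanishes at $z=1$. On the unit circle,
$$\operatorname{Re}\phi_l=(1-\operatorname{Re}z)(C_0+\operatorname{Re}\psi_l)\in[0,4C_0],$$
and $\operatorname{Im}\phi_l(j)\to\infty$ as $l\to\infty$.

Rescale $\phi_l$ by a positive factor so that the maximum of $|\operatorname{Im}\phi_l|$ on the circle is $\theta$, and substitute $z=(s-1)/(s+1)$. Call the result $\phi(s)$. Its real part on the axis is nonnegative and tends uniformly to zero as $l\to\infty$. By conjugate symmetry, its imaginary part equals $\theta$ at some $j\omega_0$. Thus $y=(1+\phi/l')^{l'}$ satisfies (15) if first $l$ and then $l'$ are large.

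*Step 2: a two-cycle.* By scalar spectral factorization, there is $\mu\in\mathcal{RH}_2$ with $|\mu|^2=|y|^2-1$ on the axis. Define
$$h=y-\mu,\qquad\chi_1=1-h,\qquad\chi_2=(h-1+\mu)/h .$$
As $\epsilon\to0$, we have $\|\mu\|_\infty\to0$ and $(\chi_1\chi_2)(j\omega_0)\to2-2\cos\theta=1-\kappa$. Fix $\epsilon$ so small that
$$2\operatorname{Re}h-1-4|\mu|^2/\delta^2\ge\kappa/2\ \text{ on the axis},\qquad|1-(\chi_1\chi_2)(j\omega_0)|<2\kappa. \tag{16}$$
Factor the left side of the first inequality as $|\varsigma|^2$, with $\varsigma$ stable, real rational and $\varsigma(\infty)=1$. Take a minimal realization
$$\begin{bmatrix}\mu\\h-1\\1-\varsigma\end{bmatrix}=\begin{bmatrix}N\\W\\K_1\end{bmatrix}(sI-A_1)^{-1}B,$$
and set
$$A=A_1+BK_1,\qquad K_2=K_1+W,\qquad Q=4N^\top N/\delta^2.$$
The gain $K_1$ is stabilizing. So is $K_2$, because $h=\det(sI-A+BK_2)/\det(sI-A_1)$ has positive real part on the axis, and hence in the closed right half-plane.

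Let $L_a=B^\top P_{K_a}$ for $a=1,2$. Apply Lemma 2(iii) with $x=\Phi_{K_1}(j\omega)$ and $u=\varsigma(j\omega)$. For this pair,
$$u+K_1x=1,\qquad u+K_2x=h,\qquad x^HQx+|u|^2=2\operatorname{Re}h-1 .$$
For $K_1$, the lemma gives $\operatorname{Re}[(L_1-K_2)x]=0$. For $K_2$, using $|h+\mu|^2=1+|\mu|^2$, it gives
$$2\operatorname{Re}[\bar h(u+L_2x)]=2\operatorname{Re}h-1+|h|^2=2\operatorname{Re}[\bar h(1-\mu)],$$
so $\operatorname{Re}[(L_2-K_1+N)x/h]=0$. A function in $\mathcal{RH}_2$ with zero real part is zero, by Lemma 2(i). Controllability now yields
$$L_1=K_2,\qquad L_2=K_1-N,\qquad(K_a-L_a)\Phi_{K_a}=\chi_a . \tag{17}$$

*Step 3: a resonant mode.* For small $\alpha>0$, append the state $\zeta\in\mathbb R^2$, with running cost $|\zeta|^2$ and dynamics
$$\dot\zeta=-\Lambda\zeta,\qquad\Lambda=\begin{bmatrix}\alpha&\omega_0\\-\omega_0&\alpha\end{bmatrix}.$$
The extended state weight is $\bar Q=\operatorname{diag}(Q,I)$. Put $\lambda=\alpha+j\omega_0$ and $v=(1,j)^\top/\sqrt2$, so that $\Lambda v=\lambda v$. The map $Y\mapsto Yv$ is a bijection from $\mathbb R^{1\times2}$ to $\mathbb C$, and $\|Y\|_2=\sqrt2|Yv|$.

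Every extended gain $[K_a,Y]$ is stabilizing. The leading block of its cost matrix is $P_{K_a}$, and the off-diagonal block solves
$$(A-BK_a)^\top P_{12}-P_{12}\Lambda+(K_a-L_a)^\top Y=0 .$$
Apply this equation to $v$ and use (17). It shows that the exact update of $[K_a,Y]$ is $[L_a,Y^+]$, where $Y^+v=\chi_a(\lambda)Yv$.

Let $\gamma=\delta/(6\kappa)$. Choose $Y_1$ with $Y_1v=\gamma$, put $Y_2=Y_1^+$, and let $\hat K_a=[K_a,Y_a]$. An exact step takes $\hat K_1$ to $\hat K_2$. The step with
$$\Delta_{21}=[N,\ Y_1-Y_2^+],\qquad\Delta_{22}=0$$
takes $\hat K_2$ back to $\hat K_1$. For small $\alpha$, (16) gives $\|Y_1-Y_2^+\|_2\le2\sqrt2\kappa\gamma<\delta/2$. Hence
$$\Delta_{21}^\top\Delta_{21}\le\tfrac12\delta^2\bar Q. \tag{18}$$

The closed loop under $\hat K_1$ has the eigenvalue $-\lambda$, with eigenvector $z=(-\gamma\Phi_{K_1}(-\lambda),v)$ and corresponding input $-\gamma\varsigma(-\lambda)$. Therefore
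$$z^HP_{\hat K_1}z\ge\frac{\gamma^2|\varsigma(-\lambda)|^2}{2\alpha}.$$
The comparison gain $K^\circ=[K_1,0]$ has $z^HP_{K^\circ}z=1/(2\alpha)+O(1)$ as $\alpha\to0$. The ratio of these two costs has lower limit at least $\gamma^2\kappa/2=\delta^2/(72\kappa)$. We can thus fix $\alpha$ so that (18) holds and
$$z^HP_{\hat K_1}z>2\bar\varrho\,z^HP_{K^\circ}z. \tag{19}$$

*Step 4: controllability and definiteness.* Replace $\bar Q$ by $\bar Q+\eta I$, and replace the extended plant by a controllable one within distance $\eta$. This is possible because controllable pairs are dense. Keep $\hat K_1$ and $K^\circ$. Redefine $\hat K_2$ as the exact update of $\hat K_1$, and $\Delta_{21}$ as $\hat K_1$ minus the exact update of $\hat K_2$.

For small $\eta>0$, these gains are stabilizing, and $\hat K_1\neq\hat K_2$ still form a cycle under the errors $0,\Delta$. Cost matrices of stabilizing gains depend smoothly on the data, so $\Delta_{21}$ changes by $O(\eta)$ and (19) persists. By (18),
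$$\|\Delta\|_r\le\delta/\sqrt2+O(\sqrt\eta)\le\delta .$$
Since $P^*\le P_{K^\circ}$, (19) gives $\varrho(\hat K_1)>2\bar\varrho$. Lemma 1, applied to the step from $\hat K_2$ to $\hat K_1$, gives $P_{\hat K_2}\ge\frac34P_{\hat K_1}$. Hence $\varrho(\hat K_2)>\bar\varrho$ as well. ∎
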